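\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=2cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Tukey's biweight with an iterated MAD scale:\\ a sharp breakdown point for response outliers and normal covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tukey's biweight regression is commonly computed by solving its estimating equation jointly with a median absolute deviation (MAD) equation for the scale. The generalized posterior distribution of Gagnon and Desgagn\'e plugs in this scale, and their robustness theorem assumes that it remains finite. We determine how many outlying responses this assumption can tolerate in the worst case. For a design made of an intercept and normal covariates, with $2\le p=o(n)$ coefficients, the smallest proportion of replaced responses that produces roots of arbitrarily large scale converges to an explicit constant. It is about $0.1556$ for the biweight and $0.1657$ for Huber's score, at their usual tuning constants. Above the biweight constant, the outliers can be placed so that the least squares starting point is such a root, and the generalized posterior then tends to the prior. Changing the score helps little. For bounded continuous scores that peak beyond the normal quartile, the proportion is asymptotically at most $0.2391$, and below $0.17$ if 95\% efficiency is required. Changing the root helps much more. For any data in general position, the biweight root of smallest scale withstands any number of outlying responses below $n/2-p$.
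\end{abstract}

\section{Introduction}

\subsection{Context}

Consider a linear regression of $y_1,\ldots,y_n\in\re$ on $\bx_1,\ldots,\bx_n\in\re^p$. \citet{GD} argue that proper heavy-tailed models can be more influenced by outliers than Tukey's biweight M-estimator. They propose to use instead the generalized posterior density
\begin{equation}\label{eq:post}
 \pi(\bbeta\mid\mathbf y)\propto\pi(\bbeta)\exp\left(-w\sum_{i=1}^n\varrho\left(\frac{y_i-\bx_i^T\bbeta}{\hat\sigma}\right)\right),
 \qquad \varrho(u)=1-(1-u^2/k^2)_+^3,
\end{equation}
where the prior $\pi$ is proper, $w>0$ and $k=4.685$. The scale $\hat\sigma$ is obtained beforehand by solving the biweight equation together with a MAD equation, as the \textsf{R} function \textsf{rlm} does \citep{MASS}.

Their Theorem 1 states that, as the outliers move away, \eqref{eq:post} converges to a distribution in which their terms no longer appear. It rests on their Assumption 3, namely that $\hat\sigma$ has a limit in $(0,\infty)$. The number of outliers enters only through that assumption. They examine it on one simulated data set with $n=20$ and a normal covariate, where the scale survives three outliers but not four.

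\subsection{Breakdown of the scale and of the posterior}

Our aim is to find out how far that assumption holds. The two equations can have several roots, so the answer depends on which root is used. We treat both extremes. Throughout, only responses are replaced, and their positions and values are the worst possible ones.

The main contribution concerns the root of largest scale. For an intercept and normal covariates, with $2\le p=o(n)$ and $k=4.685$, we show that its breakdown point converges to a constant close to $0.1556$. Below this proportion every root is bounded, however it was found. Above it, the usual algorithm started from least squares can return an exploding scale, and \eqref{eq:post} then discards the whole data set. For comparison, under a normal--inverse-gamma prior, the ordinary posterior has a data-dependent limit for any proportion of outliers below $1/5$ with Student's $t_4$ errors, and up to $1/2$ with log-Pareto-tailed errors \citep{G25}. In this respect the improper model, as implemented, is less robust than the proper models that it is meant to improve on.

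We next ask what could be changed. In a broad class of bounded score functions, none with 95\% efficiency reaches $0.17$ under this design. On the other hand, for data in general position, the biweight root of smallest scale satisfies Assumption 3 of \citet{GD} whenever fewer than $n/2-p$ responses diverge.

The closest earlier results are of two kinds. The first is about simultaneous estimation of scale with monotone scores: see \citet[Chapter 6]{HR} for location and \citet{MY} for bounded-influence regression. From this work we borrow the idea of passing to the limit in the equations as the scale diverges. The second is about response outliers when the scale is known or is not needed \citep{HJKP,EM,MM}. There, breakdown is decided by comparing the leverage of the outliers with that of the other points. For $L_1$ regression with normal covariates and small $p/n$, this gives the sharp constant $0.239$ of \citet{DMT}. Our constant is an analogue of theirs. The added difficulties are that the score redescends, that the outliers can also move the median, and that the intercept removes the rotational symmetry. We are not aware of an earlier exact value for this estimator.

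\subsection{First example}

The mechanism is visible in a location model. Let $q=\Phi^{-1}(3/4)\approx0.6745$, and let $W(u)=(1-u^2/k^2)_+^2$ and $\psi(u)=uW(u)$ with $k=4.685$. Put two thirds of the observations at $0$ and one third at $\vartheta>0$. At a location $\mu\in(0,\vartheta/2)$, the normalized MAD of the residuals is $\mu/q$. The standardized residuals are thus $-q$ and $r=q(\vartheta-\mu)/\mu$, and one reweighting step sends $\mu$ to
\[
 \frac{\vartheta\,W(r)}{2W(q)+W(r)}.
\]
This map is non-decreasing in $\mu$, and its fixed points solve $\psi(r)=2\psi(q)$. Such points exist because $2\psi(q)\approx1.294$ is less than $\max\psi\approx1.341$. From the sample mean $\vartheta/3$, the iterates decrease to the fixed point with $r\approx1.74$, whose scale is about $0.41\vartheta$. The outliers are never rejected, since the scale grows as fast as they do. With covariates, outliers at high-leverage points pull harder, and fewer than half as many are needed in the normal case.

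\section{M-estimators with an iterated MAD scale}

\subsection{Estimating equations}

A \emph{root} is a pair $(\bbeta,\sigma)\in\re^p\times(0,\infty)$ such that
\begin{equation}\label{eq:root}
 \sum_{i=1}^n\psi\left(\frac{y_i-\bx_i^T\bbeta}{\sigma}\right)\bx_i=\mathbf 0,
 \qquad \med_i|y_i-\bx_i^T\bbeta|=q\sigma .
\end{equation}
The median is the average of the two \emph{middle values}, which are those of ranks $\lceil n/2\rceil$ and $\lfloor n/2\rfloor+1$.

\begin{Assumption}\label{ass:psi}
The function $\psi$ is odd, continuous, bounded and non-negative on $[0,\infty)$. Its supremum $M$ is attained in $(q,\infty)$, and $0<\psi(q)<M$.
\end{Assumption}

The biweight $\psi(u)=u(1-u^2/k^2)_+^2$ of \citet{BT} satisfies Assumption \ref{ass:psi} when $k>\sqrt5\,q$, with $M=16k/(25\sqrt5)$. So does Huber's score $\psi(u)=\sgn(u)\min(|u|,k)$ when $k>q$.

The usual algorithm is iteratively reweighted least squares \citep{HW}. It starts from the least squares fit. It then alternates between computing $\sigma$ from the second equation in \eqref{eq:root} and refitting with the weights $W(u)=\psi(u)/u$, evaluated at the standardized residuals. If it converges with a positive scale, its limit is a root. If it starts at a root, it stays there.

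\subsection{Breakdown point}

Following \citet{DH}, let $m_n^*$ be the smallest $m$ for which the scales of the roots are unbounded over all data sets obtained by replacing at most $m$ responses. With fewer than $m_n^*$ outliers, a single bound holds for the scales of all roots.

An \emph{outcome shift} on $O\subset\{1,\ldots,n\}$ is a family of data sets in which $|y_i(\vartheta)|\to\infty$ as $\vartheta\to\infty$ for $i\in O$, everything else being fixed. The \emph{design} is in general position if any $p$ of the vectors $\bx_i$ are linearly independent. The \emph{data} are in general position if, in addition, no $\bbeta$ fits $p+1$ observations exactly.

\section{How many outliers can be handled}\label{sec:results}

We first characterize $m_n^*$. We then consider changing the score function, and finally changing the root. All proofs are in Appendix \ref{sec:proofs}.

\subsection{Characterization of the breakdown point}

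\begin{Assumption}\label{ass:design}
The vectors $\bx_1,\ldots,\bx_n$ are independent and identically distributed. The first component is $1$ and the other $p-1$ have a non-singular normal distribution. Also, $p\ge2$ and $p/n\to0$ as $n\to\infty$.
\end{Assumption}

No model is assumed for the responses. Let $Z$ be standard normal, and let $h=2\varphi$ and $H=2\Phi-1$ be the density and distribution function of $|Z|$. Define $a$ and $\epsilon_\psi$ by
\begin{equation}\label{eq:a}
 \int_0^a z\,\psi(z)h(z)\,\dd z=M\int_a^\infty z\,h(z)\,\dd z,
 \qquad \epsilon_\psi=1-H(a).
\end{equation}
The right-hand side of the equation equals $Mh(a)$, which we denote by $R$. The solution is unique because the left-hand side is non-decreasing in $a$ and the right-hand side is decreasing. Since $\psi\le M$, we have $h(a)\le h(0)/2$. Hence
\begin{equation}\label{eq:cap}
 a\ge\sqrt{2\log2}>q\qquad\text{and}\qquad\epsilon_\psi<0.2391 .
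\end{equation}

Equation \eqref{eq:a} describes one attack. The outliers occupy both tails of one covariate and each pulls with the largest force $M$, while the other points resist. The outliers could also move the intercept, or be spent on inflating or deflating the MAD. The next assumption ensures that none of this is more effective. For $u\ge0$, let
\[
 A(u)=u\psi(u),\qquad \Gamma(u)=u(\psi(u)+M),\qquad
 q_\pm=H^{-1}(1/2\pm\epsilon_\psi),\qquad \bar v=qa/q_-,
\]
and let
\[
 I(s)=\int_s^a(z-s)\psi(z)h(z)\,\dd z,\quad
 L(s)=2I(s)+\frac{M\epsilon_\psi s^2}{q},\quad
 N(s)=\frac{\epsilon_\psi(M+\psi(q))\,s(a-s)}{q_+-q}.
\]

\begin{Assumption}\label{ass:shape}\
\begin{itemize}
\item[(i)] The function $A$ is Lipschitz. On $(0,a]$, $W$ is non-increasing and $\psi$ is non-decreasing. On $[a,\bar v]$, $\psi\ge\psi(a)$.
\item[(ii)] The function $\Gamma$ is non-decreasing on $[0,\bar v]$, and $\Gamma\ge\Gamma(\bar v)$ on $[\bar v,\infty)$.
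\item[(iii)] We have $L(s)\le R\le N(s)$ for $s=q$ and for $s=q_+$.
\end{itemize}
\end{Assumption}

We verify Assumption \ref{ass:shape} in Section \ref{sec:example2} for the biweight with $k=4.685$ and for Huber's score with $k=1.345$.

\begin{Theorem}\label{thm:main}
Suppose Assumptions \ref{ass:psi} and \ref{ass:design} hold, and let $\xi>0$. With probability tending to one, the design is such that the following hold for all values of the original responses.
\begin{description}
\item[(a)] We have $m_n^*\le(\epsilon_\psi+\xi)n$.
\item[(b)] If Assumption \ref{ass:shape} also holds, then $m_n^*\ge(\epsilon_\psi-\xi)n$.
\item[(c)] If $\psi$ is the biweight, there is an outcome shift on at most $(\epsilon_\psi+\xi)n$ indices such that, for all large $\vartheta$, the least squares fit and $\hat\sigma=\vartheta$ form a root. With this scale, \eqref{eq:post} converges in total variation to the prior as $\vartheta\to\infty$, for every proper prior and every $w>0$.
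\end{description}
\end{Theorem}

Results (a) and (b) identify the limit of $m_n^*/n$, which does not depend on the dimension. Result (b) has no counterpart for the biweight with a fixed scale, where any $\bbeta$ that rejects all the observations solves the estimating equation. Result (c) shows that the worst root matters, because the usual algorithm can return it.

Without normality, an upper bound remains available.

\begin{Proposition}\label{prop:any}
Suppose Assumption \ref{ass:psi} holds and $p$ is fixed. Let the $\bx_i$ be independent and identically distributed with first component $1$, the other components (if any) having a joint density and finite means. With probability one, whatever the responses,
\[
 \limsup_n\frac{m_n^*}{n}\le\frac{\psi(q)}{\psi(q)+M}.
\]
If $p=1$, then $m_n^*/n$ converges to this bound.
\end{Proposition}

The bound is about $0.325$ for the biweight with $k=4.685$. The first example is therefore close to the worst case for location.

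\subsection{Changing the score function}

The efficiency at the normal model is $\mathrm{eff}(\psi)=(\E[Z\psi(Z)])^2/\E[\psi(Z)^2]$.

\begin{Theorem}\label{thm:eff}
Suppose Assumption \ref{ass:psi} holds.
\begin{description}
\item[(a)] Let $a_0,\nu,c>0$ and $\zeta=|Z|(1+\nu\ind\{|Z|\le a_0\})$ be such that $\E(\zeta-c)_+\le\nu h(a_0)$. If $\epsilon_\psi\ge1-H(a_0)$, then $\mathrm{eff}(\psi)\le\E\min(\zeta^2,c^2)$.
\item[(b)] If $\mathrm{eff}(\psi)\ge0.95$, then $\epsilon_\psi<0.1692$.
\end{description}
\end{Theorem}

By Theorem \ref{thm:main}(a), both Result (b) and \eqref{eq:cap} bound the asymptotic breakdown point under Assumption \ref{ass:design}, without Assumption \ref{ass:shape}. Huber's score attains $0.1657$, which is within $0.004$ of the bound in Result (b). Its loss is convex and defines a proper model. As far as the worst root is concerned, a bounded loss has almost nothing to add.

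\subsection{Changing the root}

The next result is not asymptotic in $n$ and needs no model for the design.

\begin{Theorem}\label{thm:small}
Let $\psi$ be the biweight with $k>2q$. Suppose the original data are in general position and $m<n/2-p$.
\begin{description}
\item[(a)] There is a constant $C$ such that every data set obtained by replacing at most $m$ responses has a root of smallest scale, and this scale lies in $[1/C,C]$.
\item[(b)] Under an outcome shift on at most $m$ indices, the smallest scale does not depend on $\vartheta$ once $\vartheta$ is large.
\item[(c)] If moreover $m<m_n^*$, then the entire set of roots does not depend on $\vartheta$ once $\vartheta$ is large.
\end{description}
\end{Theorem}

By Result (b), using the smallest scale in \eqref{eq:post} makes Assumption 3 of \citet{GD} automatic for such outcome shifts, and their robustness theorem applies. The proportion $1/2$ cannot be improved. Indeed, if more than $n/2+p$ responses are multiplied by $\vartheta$, then at any $\bbeta$ at least $p+1$ of them have absolute residuals no larger than the median. General position then forces the median to diverge, uniformly in $\bbeta$.

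\section{Second example: The usual tuning constants}\label{sec:example2}

We now verify Assumption \ref{ass:shape} for the two scores tuned to 95\% efficiency. Both are piecewise polynomial. All the integrals therefore reduce to $J_j(x)=\int_0^xz^jh(z)\,\dd z$, where
\[
 J_0=H,\qquad J_1=h(0)-h,\qquad J_{j+2}(x)=(j+1)J_j(x)-x^{j+1}h(x).
\]
For the biweight, \eqref{eq:a} reads $J_2(a)-2J_4(a)/k^2+J_6(a)/k^4=Mh(a)$. At $a=1.42$, the two sides are $0.39041$ and $0.39038$, and their difference has derivative about $1.04$. For Huber's score, \eqref{eq:a} reads $H(k)=2kh(a)$, as the solution exceeds $k$. Table \ref{tab} gives the resulting values. Each inequality in (iii) holds with a margin greater than $0.02$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccccccc}
\toprule
 & $M$ & $\psi(q)$ & $a$ & $\epsilon_\psi$ & $q_-$ & $q_+$ & $\bar v$\\
\midrule
Biweight, $k=4.685$ & 1.3409 & 0.6468 & 1.4200 & \textbf{0.1556} & 0.446 & 0.946 & 2.15\\
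Huber, $k=1.345$ & 1.3450 & 0.6745 & 1.3860 & \textbf{0.1657} & 0.432 & 0.966 & 2.16\\
\midrule
 & $I(q)$ & $I(q_+)$ & $L(q)$ & $L(q_+)$ & $R$ & $N(q)$ & $N(q_+)$\\
\midrule
Biweight, $k=4.685$ & 0.112 & 0.044 & 0.364 & 0.364 & 0.390 & 0.574 & 0.512\\
Huber, $k=1.345$ & 0.117 & 0.040 & 0.384 & 0.388 & 0.411 & 0.552 & 0.467\\
\bottomrule
\end{tabular}
\caption{Rounded values of the quantities in Assumption \ref{ass:shape}.}\label{tab}
\end{table}

Conditions (i) and (ii) are immediate for Huber's score. For the biweight, $A$ is Lipschitz and $W$ is non-increasing. Also, $\psi$ increases up to $k/\sqrt5\approx2.095$ and then decreases, with $\psi(2.2)>1.33>\psi(a)$. As $\bar v<2.2$, this gives (i).

For (ii), $A$ increases up to $k/\sqrt3>2.7$, and so does $\Gamma$. Moreover $\Gamma(\bar v)\le2M\bar v<4.4M$, while $\Gamma(u)\ge4.4M$ for $u\ge4.4$. On $[2.7,4.4]$, the inequality $x^2\ge2x-1$ gives
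\[
 \Gamma(u)\ge 2u(1-u^2/k^2)-1+Mu .
\]
The right-hand side is concave. Its values at the endpoints exceed $6.22$ and $5.93$, and $4.4M<5.91$. This proves (ii).

Under Assumption \ref{ass:design}, $m_n^*/n$ thus converges in probability to the values shown in bold. For the biweight with $k=3$, which \citet{GD} also try, Theorem \ref{thm:main}(a) gives the upper bound $0.194$. We do not claim equality in that case. Their empirical values are 15\% for $k=4.685$ and 20\% for $k=3$. These are close to our numbers, although they come from one small sample with particular outliers.

\section{Conclusion}

A bounded loss rejects distant outliers only as long as the scale does not follow them. For the biweight with $k=4.685$, an iterated MAD and normal covariates, every root keeps a bounded scale up to about 15.6\% of outlying responses, and no further. At 95\% efficiency, no score satisfying Assumption \ref{ass:psi} does much better. Selecting the root of smallest scale raises the proportion to one half.

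Several questions remain open. Our lower bound concerns roots, so it does not cover an iteration that is stopped early or fails to converge. We give no efficient way to find the smallest root, and we do not treat outliers in the covariates. The limiting scale in Theorem \ref{thm:small} also generally differs from the scale of the non-outliers alone, because the outliers still count in the median. \citet{KN} study this effect for preliminary scale estimators.

Other ways of handling the scale are well known. Preferring fits of small scale is the principle behind least median of squares \citep{R84} and S-estimators \citep{RY}. In the location model, the biweight with a MAD that is computed once and held fixed has a breakdown point near $1/2$ \citep{H84}. See \citet{KA} for recent finite-sample results on such two-stage estimators, and \citet{MAR} for the breakdown of generalized posteriors with a fixed loss.

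\appendix

\section{Proofs of the results in Section \ref{sec:results} and auxiliary results}\label{sec:proofs}

We prove the results in their order of appearance. Lemmas \ref{lem:nec}--\ref{lem:pop} are stated and proved afterwards.

\begin{proof}[Proof of Theorem \ref{thm:main}]
A linear reparametrization of $\bbeta$ does not change the scales of the roots. We may thus take the covariates to be independent standard normal. Write $\Prob_n$ for averages over the design and $\bx$ for a generic design vector. We use two standard bounds.

First, let $g$ be $\Lambda$-Lipschitz with $g(0)=0$, and let $S$ be a Borel set. Symmetrization, the contraction inequality \citep[Theorem 4.12]{LT} and $\E\|\bx\|^2=p$ give
\begin{equation}\label{eq:lip}
 \E\sup_{\|\bb\|\le B}\left|(\Prob_n-\E)[g(\bx^T\bb)\ind\{\bx\in S\}]\right|\le4\Lambda B\sqrt{p/n}.
\end{equation}
Second, the sets $\{|\bx^T\bb|<q\}$ and $\{|\bx^T\bb|\le q\}$, $\bb\in\re^p$, are intersections of two half-spaces, so they form a class of VC dimension $O(p)$. By \citet[Theorem 8.3.23]{V}, the supremum over this class satisfies
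\begin{equation}\label{eq:vc}
 \E\sup_S|\Prob_n(S)-\Prob(S)|=O(\sqrt{p/n}).
\end{equation}

\emph{Results (a) and (c).} For $a'\in(q,a)$, let $\kappa=\int_0^{a'}z\psi(z)h(z)\,\dd z/h(a')$. Then $\kappa<M$, and $\kappa\to M$ as $a'\to a$. Fix $a'$ such that $\kappa>\psi(q)$ and $1-H(a')<\epsilon_\psi+\xi/2$. We apply Lemma \ref{lem:con} with $u_i=x_{i2}$. Take $E=\emptyset$ for Result (a) and $E=\{1,\ldots,p+1\}$ for Result (c). Let $P=\{i\notin E:|u_i|>a'\}$, and let $G$ contain the remaining indices. The design is almost surely in general position. We check that the other conditions hold with probability tending to one.

Condition (i) follows from the convergence of sample quantiles, since $a'>q$ and $p=o(n)$. For (ii), the vectors
\[
 \left(\psi(u_i)\ind\{|u_i|\le a'\}-\kappa\sgn(u_i)\ind\{|u_i|>a'\}\right)\bx_i
\]
are independent and have mean zero. This holds in the second coordinate by the choice of $\kappa$, and in the others by symmetry and independence. The expected squared norm of their sum is at most $M^2np=o(n^2)$.

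For (iii), let $\|\btheta\|=1$. Then $\bx^T\btheta$ is normal with mean $\theta_1$ and variance $1-\theta_1^2$. Hence $\E|\bx^T\btheta|\le1$, and $\Prob(|\bx^T\btheta|\le s)\le C_1s$ for $s\le1/4$, with a universal constant $C_1$. It follows that $\E[|\bx^T\btheta|\ind\{|x_2|>a'\}]$ is bounded below by a positive constant that depends only on $a'$. By \eqref{eq:lip}, (iii) holds for a large enough constant $K$.

Finally, $|P\cup E|\le(\epsilon_\psi+\xi)n$ with probability tending to one. Lemma \ref{lem:con} now gives Result (a) and the first statement of Result (c). With $\hat\sigma=\vartheta$, the density of \eqref{eq:post} with respect to the prior is proportional to
\[
 \exp\left(-w\sum_{i=1}^n\left[\varrho\left(\frac{y_i(\vartheta)-\bx_i^T\bbeta}{\vartheta}\right)-\varrho\left(\frac{y_i(\vartheta)}{\vartheta}\right)\right]\right).
\]
This is at most $e^{wn}$, and it tends to $1$ for each $\bbeta$ because $\varrho$ is Lipschitz. Dominated convergence gives convergence to the prior in total variation.

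\emph{Result (b).} Suppose $m=m_n^*<(\epsilon_\psi-\xi)n$. For large $n$ we have $m<n/2-p$, so Lemma \ref{lem:nec} provides $\bb$ and $O$. Let $u_i=|\bx_i^T\bb|$ and $U=|\bx^T\bb|$. By \eqref{eq:count}, the proportions of indices with $u_i<q$ and with $u_i>q$ are both at most $1/2+\epsilon_\psi-\xi$. By \eqref{eq:vc}, outside an event of vanishing probability,
\begin{equation}\label{eq:U}
 \Prob(U<q)\le1/2+\epsilon_\psi,\qquad\Prob(U>q)\le1/2+\epsilon_\psi .
\end{equation}
Here $U$ is distributed as $|b_1+\tau Z|$ with $b_1^2+\tau^2=\|\bb\|^2$. Since $\Prob(U\le q)>1/4$, we get $\tau<8q\varphi(0)$ and $|b_1|\le q(1+\tau)$. Hence $\|\bb\|\le4$.

Take $v$ and $\gamma$ from Lemma \ref{lem:pop}. As $\Gamma(u)\le\Gamma(q)\le\Gamma(v)-\gamma$ for $u<q$, we have for all $u\ge0$
\[
 \Gamma(u)\le\Gamma(v)+(\Gamma(u)-\Gamma(v))_+-\gamma\ind\{u<q\}.
\]
Inequality \eqref{eq:force} can be written as $\sum_{i=1}^nA(u_i)\le\sum_{i\in O}\Gamma(u_i)$. By \eqref{eq:count}, at least $\#\{i:u_i<q\}-n/2$ indices of $O$ have $u_i<q$. Combining these three facts gives
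\[
 \frac mn\,\Gamma(v)\ge\frac1n\sum_{i=1}^ng_v(u_i)+\gamma\left(\frac{\#\{i:u_i<q\}}{n}-\frac12\right),
\]
where
\begin{equation}\label{eq:g}
 g_v(u)=A(u)-(\Gamma(u)-\Gamma(v))_+=\min\{A(u),\,\Gamma(v)-Mu\}.
\end{equation}
The functions $g_v$ vanish at $0$, share a Lipschitz constant, and satisfy $|g_v-g_{v'}|\le|\Gamma(v)-\Gamma(v')|$. Apply \eqref{eq:lip} on a finite grid of values of $v$, together with \eqref{eq:vc}. The right-hand side above then differs from its population version by $o_{\Prob}(1)$, uniformly over $\|\bb\|\le4$, $v\in[q,\bar v]$ and $\gamma\in[0,\Gamma(\bar v)]$. By Lemma \ref{lem:pop} and $\Gamma(v)\ge qM$, we obtain $m/n\ge\epsilon_\psi-o_{\Prob}(1)$. The error term depends on the design only, which proves the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:any}]
Let $\psi(q)/(\psi(q)+M)<\epsilon<1/2$. Then $\kappa=(1-\epsilon)\psi(q)/\epsilon$ lies in $(\psi(q),M)$. Apply Lemma \ref{lem:con} with $u_i=q$, $E=\emptyset$ and $P=\{1,\ldots,\lceil\epsilon n\rceil\}$. Condition (i) is immediate, and (ii) follows from the strong law of large numbers. Condition (iii) follows from the uniform strong law on the unit sphere, on which $\E|\bx^T\btheta|$ is continuous and positive. This gives the upper bound.

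If $p=1$ and $m=m_n^*<n/2-1$, then \eqref{eq:count} forces $u_i=q$ for all $i$. Inequality \eqref{eq:force} becomes $(n-m)\psi(q)\le mM$, which is the matching lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
We use a clipping argument of the kind familiar from Hampel's optimality problem \citep{Hampel}. If $\epsilon_\psi\ge1-H(a_0)$, then $a\le a_0$, so $\E[A(|Z|)\ind\{|Z|\le a_0\}]\ge Mh(a_0)$. Therefore
\begin{align*}
 \E[Z\psi(Z)]&\le\E[\zeta\,\psi(|Z|)]-\nu Mh(a_0)\\
 &\le\E[\min(\zeta,c)\,\psi(|Z|)]+M\,\E(\zeta-c)_+-\nu Mh(a_0)
 \le\E[\min(\zeta,c)\,\psi(|Z|)].
\end{align*}
The Cauchy--Schwarz inequality gives Result (a).

For Result (b), take $a_0=1.375$, $\nu=0.18$ and $c=1.18\times1.3=1.534$. The values of $h$ at $1.3$, $a_0$ and $c$ are $0.34274$, $0.31002$ and $0.24601$. Those of $H$ are $0.80640$, $0.83087$ and $0.87497$. Hence
\[
 \E(\zeta-c)_+=1.18\,[h(1.3)-h(a_0)]+h(c)-c\,[H(a_0)-H(1.3)+1-H(c)]<0.0554<\nu h(a_0),
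\]
\[
 \E\min(\zeta^2,c^2)=1.18^2J_2(1.3)+J_2(c)-J_2(a_0)+c^2[H(a_0)-H(1.3)+1-H(c)]<0.948.
\]
By Result (a), an efficiency of at least $0.95$ implies $\epsilon_\psi<1-H(a_0)<0.1692$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Let $O$ be the set of replaced responses. We allow those in a subset $D\subset O$ to be infinite. Such a response has an infinite absolute residual and contributes $0$ to the first equation in \eqref{eq:root}. The function $s(\bbeta)=\med_i|y_i-\bx_i^T\bbeta|/q$ is then finite and continuous. At least $n/2-m>p$ original observations have absolute residual at most $qs(\bbeta)$. By general position, there are positive constants $c_0$ and $C_0$, depending only on the original data, such that
\begin{equation}\label{eq:s}
 s(\bbeta)\ge c_0,\qquad\|\bbeta\|\le C_0(1+s(\bbeta)).
\end{equation}
The roots correspond to the zeros of the continuous map
\[
 F(\bbeta)=\sum_{i\notin D}\psi\left(\frac{y_i-\bx_i^T\bbeta}{s(\bbeta)}\right)\bx_i .
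\]

\emph{Step 1.} Fix $D$ and a bound on the finite responses. We claim that $\bbeta^TF(\bbeta)<0$ outside a ball that is the same for all such data sets. Otherwise, there is a sequence of counterexamples with $\|\bbeta\|\to\infty$. By \eqref{eq:s}, $s(\bbeta)\to\infty$, and $\bbeta/s(\bbeta)\to\bb$ along a subsequence. Then
\[
 \bbeta^TF(\bbeta)/s(\bbeta)\to-\sum_{i\notin D}A(|\bx_i^T\bb|).
\]
The numbers $|\bx_i^T\bb|$, $i\notin D$, completed by $|D|$ infinite values, have median $q$. The upper middle value thus lies in $[q,2q]$, where $A>0$. The limit is negative, which is a contradiction. By Brouwer's theorem, $F$ has a zero in the ball. All these data sets therefore have roots, and their roots lie in a common compact subset of $\re^p\times(0,\infty)$.

\emph{Step 2.} Fix a compact set $\mathcal K\subset\re^p\times(0,\infty)$. If the responses in $D$ are finite but large enough in absolute value, their absolute residuals exceed $k\sigma>2q\sigma$ throughout $\mathcal K$. They then contribute $0$ to the first equation. They also cannot be middle values at a root, since those are at most $2q\sigma$. Making them infinite therefore does not change the set of roots in $\mathcal K$.

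\emph{Step 3.} Suppose there is a sequence of contaminated data sets, the $j$-th of which has no root of scale at most $j$. Along a subsequence, $O$ is fixed and each response is bounded or diverges. Let $D$ index the divergent ones. Steps 1 and 2 give roots of bounded scale, a contradiction. By \eqref{eq:s}, the roots with scale below a given bound form a compact set, so the smallest scale is attained. This proves Result (a).

Under an outcome shift, take $D=O$. The data set with infinite responses has a non-empty compact set $\mathcal R$ of roots, which does not depend on $\vartheta$. Let $C'$ be any constant exceeding all scales in $\mathcal R$. By \eqref{eq:s} and Step 2, for large $\vartheta$ the roots with $\sigma\le C'$ are exactly the points of $\mathcal R$. This proves Result (b). If $m<m_n^*$, we can choose $C'$ to exceed the scale of every root for every $\vartheta$, which proves Result (c).
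\end{proof}

\begin{Lemma}[The equations at infinite scale]\label{lem:nec}
Suppose Assumption \ref{ass:psi} holds, the design is in general position and $m=m_n^*<n/2-p$. There are $\bb\in\re^p$ and a set $O$ of size $m$ such that $u_i=|\bx_i^T\bb|$ satisfy
\begin{gather}
 \#\{i\notin O:u_i<q\}\le n/2,\qquad\#\{i\notin O:u_i>q\}\le n/2,\label{eq:count}\\
 \sum_{i\notin O}A(u_i)\le M\sum_{i\in O}u_i.\label{eq:force}
\end{gather}
\end{Lemma}

\begin{proof}
Take contaminated data sets with roots $(\bbeta_j,\sigma_j)$ such that $\sigma_j\to\infty$. We may assume that they share the set $O$. At least $n/2-m>p$ indices outside $O$ satisfy $|y_i-\bx_i^T\bbeta_j|\le q\sigma_j$. By general position, $\bbeta_j/\sigma_j$ is bounded, so it converges to some $\bb$ along a subsequence. For $i\notin O$, the standardized residuals tend to $-\bx_i^T\bb$. At most $n/2$ absolute standardized residuals lie strictly on either side of their median $q$, which gives \eqref{eq:count}. For \eqref{eq:force}, take the inner product of the first equation in \eqref{eq:root} with $\bb$, use $|\psi|\le M$ on $O$, and let $j\to\infty$.
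\end{proof}

\begin{Lemma}[Construction of exploding roots]\label{lem:con}
Suppose Assumption \ref{ass:psi} holds, and let $\kappa\in(\psi(q),M)$ and $K\ge1$. There is $\eta>0$, depending only on $\psi$, $\kappa$ and $K$, with the following property. Let the design be in general position, let $u_i=\bx_i^T\bb$ for some $\bb$, and let $G,P,E$ partition $\{1,\ldots,n\}$. Assume either that $E=\emptyset$, or that $|E|=p+1$ and $\psi$ is the biweight. Assume also that
\begin{itemize}
\item[(i)] $|G|>n/2$, $|u_i|\le K$ on $G$, $u_i\ne0$ on $P$, and the values of ranks $\lceil n/2\rceil$ and $\lfloor n/2\rfloor+1$ among $\{|u_i|\}_{i\in G}$ are within $\eta$ of $q$;
\item[(ii)] $\|\sum_{i\in G}\psi(u_i)\bx_i-\kappa\sum_{i\in P}\sgn(u_i)\bx_i\|\le\eta n$;
\item[(iii)] $\sum_{i\in P}|\bx_i^T\btheta|\ge n/K$ and $\sum_{i=1}^n|\bx_i^T\btheta|\le Kn$ whenever $\|\btheta\|=1$.
\end{itemize}
Then, for any responses on $G$, there is an outcome shift on $P\cup E$ that has a root of scale $\vartheta$ for all large $\vartheta$. If $E\ne\emptyset$, the coefficient vector of this root is the least squares fit.
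\end{Lemma}

\begin{proof}
Choose $\delta>0$ with $\psi(q)<\kappa-\delta<\kappa+\delta<M$, and $q'>q$ with $\psi<\kappa-\delta$ on $[q,q']$. By continuity, $\psi$ takes every value in $[\kappa-\delta,\kappa+\delta]$ on $(q',\infty)$. We construct the standardized residuals $r_i$ first and the responses last.

For $i\in G$, let $r_i=y_i/\vartheta-tu_i$ with $t>0$. Let $\mu$ be the average of the two values in (i). The average of the values of the same ranks among $\{|r_i|\}_{i\in G}$ is continuous in $t$, and is within $\max_{G}|y_i|/\vartheta$ of $t\mu$. For large $\vartheta$, it thus equals $q$ at some $t=t_\vartheta$, with $t_\vartheta\to q/\mu$. Taking $\eta$ small and then $\vartheta$ large makes $\max_G|r_i+u_i|$ as small as we wish. In particular, we can ensure that both ranked values are below $q'$. By (ii), (iii) and the uniform continuity of $\psi$ on bounded sets, we can also ensure that
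\[
 \mathbf d=-\sum_{i\in G}\psi(r_i)\bx_i-\kappa\sum_{i\in P}\sgn(u_i)\bx_i
\]
has norm at most $\delta n/K$.

The compact convex set $\{\sum_{i\in P}\delta_i\bx_i:|\delta_i|\le\delta\}$ has support function $\delta\sum_{i\in P}|\bx_i^T\btheta|$. By (iii), it contains $\mathbf d$. Write $\mathbf d=\sum_{i\in P}\delta_i\bx_i$. For $i\in P$, choose $r_i$ with the sign of $u_i$ such that $|r_i|>q'$ and $\psi(r_i)=\kappa\sgn(u_i)+\delta_i$. Then $\sum_{i\in G\cup P}\psi(r_i)\bx_i=\mathbf 0$.

If $E\ne\emptyset$, its $p+1$ design vectors span $\re^p$, so we can choose $\{r_i\}_{i\in E}$ such that $\sum_{i=1}^nr_i\bx_i=\mathbf 0$. By general position, these vectors satisfy a linear relation whose coefficients are all non-zero. Adding a large multiple of it, we obtain $|r_i|>k+q'+t_\vartheta|u_i|$ on $E$. In particular, $\psi(r_i)=0$ there.

Set $y_i(\vartheta)=\vartheta(t_\vartheta u_i+r_i)$ on $P\cup E$, so that $|y_i(\vartheta)|\ge q\vartheta$. The residuals at $\bbeta=\vartheta t_\vartheta\bb$ are $\vartheta r_i$. The two middle values of $|r_i|$ come from $G$ and average to $q$. Hence $(\bbeta,\vartheta)$ is a root. When $E\neq\emptyset$, $\bbeta$ also solves the least squares normal equations.
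\end{proof}

The next lemma compares folded normal distributions in the convex transform order of \citet{vZ}, by the usual method of counting sign changes.

\begin{Lemma}\label{lem:concave}
For any $b\in\re$ and $\tau\ge0$, the variable $|b+\tau Z|$ is distributed as $T(|Z|)$, where $T:[0,\infty)\to[0,\infty)$ is continuous and concave, and is either constant or strictly increasing.
\end{Lemma}

\begin{proof}
The cases $\tau=0$ and $b=0$ are clear, so we may take $\tau=1$ and $b>0$. The density of $|b+Z|$ is $f(y)=h(y)e^{-b^2/2}\cosh(by)$. Let $F$ be its distribution function and $T=F^{-1}\circ H$.

Suppose $T$ is not concave. Lowering a chord slightly gives a line $\ell(z)=\alpha z+\beta$ with $\alpha>0$, and points $0<z_1<z_2<z_3$ with $\ell(z_1)>0$ at which $T-\ell$ has signs $+,-,+$. Then $\Delta=F\circ\ell-H$ has signs $-,+,-$ at these points and tends to $0$ at infinity. So $\Delta'$ has signs $+,-,+$ at three increasing points beyond $z_1$. Where $z>0$ and $\ell(z)>0$, $\Delta'$ has the sign of
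\[
 Q(z)=\log\frac{\alpha f(\ell(z))}{h(z)}=\text{constant}+\frac{z^2-\ell(z)^2}{2}+\log\cosh(b\,\ell(z)).
\]

If $\beta\ge0$, then $\Delta(0)\ge0>\Delta(z_1)$, so $Q$ has signs $-,+,-,+$ at four increasing positive points. Its third divided difference at these points is then positive. This is impossible, because $(\log\cosh)'''<0$ on $(0,\infty)$ gives $Q'''<0$.

If $\beta<0$, put $x=\ell(z)^2$. Then $Q$ equals an affine function of $x$ plus $|\beta|\sqrt x/\alpha^2+\log\cosh(b\sqrt x)$. This is concave in $x$, since $\tanh(y)/y$ decreases on $(0,\infty)$. A concave function cannot have signs $+,-,+$.
\end{proof}

\begin{Lemma}[No better attack]\label{lem:pop}
Suppose Assumptions \ref{ass:psi} and \ref{ass:shape} hold, and let $U=|b+\tau Z|$ satisfy \eqref{eq:U}. There are $v\in[q,\bar v]$ and $\gamma\in[0,\Gamma(v)-\Gamma(q)]$ such that, with $g_v$ as in \eqref{eq:g},
\[
 \E[g_v(U)]+\gamma\,(\Prob(U<q)-1/2)\ge\epsilon_\psi\Gamma(v).
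\]
\end{Lemma}

\begin{proof}
Write $\epsilon=\epsilon_\psi$. Since $N(q_+)\ge R>0$, we have $q_+<a$. As $L$ is convex and $N$ is concave, $L\le R\le N$ on all of $[q,q_+]$.

Let $T$ be as in Lemma \ref{lem:concave}, and set $v=T(a)$. By \eqref{eq:U}, $T(q_-)\le q\le T(q_+)$. Because $T(z)/z$ is non-increasing, it follows that $q\le v\le\bar v$. By Assumption \ref{ass:shape}(ii), $g_v(u)=A(u)$ for $u\le v$ and $g_v(u)=\Gamma(v)-Mu$ for $u\ge v$. Hence $\E[g_v(U)]-\epsilon\Gamma(v)=\Psi(T)$, where
\[
 \Psi(T)=\int_0^aA(T(z))h(z)\,\dd z-M\int_a^\infty T(z)h(z)\,\dd z .
\]

We first bound $\Psi(S)$ for any non-negative, non-decreasing, concave function $S$ such that $S(s)=q$ for some $s\in[q,q_+]$. Put
\[
 t=\frac qs\le1,\qquad\lambda=\frac{S(a)-q}{a-s}\in[0,t],\qquad\bar S(z)=tz-(t-\lambda)(z-s)_+ .
\]
Concavity gives $S\ge\bar S$ on $[0,a]$ and $S\le\bar S$ on $[a,\infty)$. On $[0,a]$, we also have $S\le a$ and $0\le\bar S(z)\le z$. By Assumption \ref{ass:shape}(i), for $0<z\le a$,
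\[
 A(S(z))\ge A(\bar S(z))\ge W(z)\bar S(z)^2\ge t^2z\psi(z)-2t(t-\lambda)(z-s)_+\psi(z).
\]
Moreover, $M\int_a^\infty\bar S(z)h(z)\,\dd z=tR-(t-\lambda)(R-M\epsilon s)$. Integrating, and noting that $2tI(s)+M\epsilon s=tL(s)\le tR$, we obtain
\begin{equation}\label{eq:Psi}
 \Psi(S)\ge-t(1-t)R+(t-\lambda)(R-tL(s))\ge-\lambda(1-t)R .
\end{equation}

Suppose first that $T(q)\ge q$. Let $c=T(q)/q\ge1$ and $S=T/c$. Then \eqref{eq:Psi} with $s=q$ gives $\Psi(S)\ge0$. On $[0,a]$, we have $S\le a$ and $S\le T\le\bar v$, so $\psi(T)\ge\psi(S)$ by Assumption \ref{ass:shape}(i). Thus $\Psi(T)\ge c\,\Psi(S)\ge0$, and we take $\gamma=0$.

Suppose now that $T(q)<q$. Then $T$ is strictly increasing, and $T(s)=q$ for some $s\in(q,q_+]$. Apply \eqref{eq:Psi} to $S=T$ and take $\gamma=\Gamma(v)-\Gamma(q)$. Since $q\le v\le a$,
\[
 \gamma\ge(M+\psi(q))(v-q)=(M+\psi(q))\lambda(a-s).
\]
By the concavity of $H$,
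\[
 \Prob(U<q)-1/2=H(s)-H(q)\ge\epsilon\,\frac{s-q}{q_+-q}=\frac{\epsilon s(1-t)}{q_+-q}.
\]
Consequently, $\Psi(T)+\gamma(\Prob(U<q)-1/2)\ge\lambda(1-t)(N(s)-R)\ge0$.
\end{proof}

\end{document}
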